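# Minimax rates for multivariate changes-in-changes with unrestricted latent distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport extension of changes-in-changes identifies counterfactuals for $d$ outcomes through a natural trend $\nabla\varphi$ with $\varphi$ convex. We determine the minimax exponent for the average treatment effect on the treated when outcomes are bounded, the likelihood ratio of treated to controls is bounded, and $\varphi$ has bounded $C^k$ norm, $k\ge2$. We assume neither density bounds nor strong convexity. For $d\ge2$ the risk is $n^{-\alpha+o(1)}$, with $\alpha$ explicit in three regimes. The exponent equals $1/4$ throughout $d/2\le k\le d$, rises above $1/4$ exactly when $k$ passes the threshold $d$ of Sard's theorem, and never reaches the univariate value $1/2$. For Lipschitz trends, the exponent $1/d$ stated by Torous, Gunsilius and Rigollet is optimal even for the counterfactual mean when $d\ge4$, and cannot be attained uniformly when $d=2,3$.

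## 1 Introduction

Difference-in-differences designs recover a causal effect by learning from a control group how outcomes evolve without treatment. The changes-in-changes (CiC) model of Athey and Imbens (2006) lets this natural trend be any increasing function and leaves the distribution of the unobservables in each group unrestricted. Torous, Gunsilius and Rigollet (2024), henceforth TGR, extend the model to $d$ outcomes. Their assumption of cyclically comonotone production functions makes the trend a Brenier map. They state the rate $n^{-1/d}$ for the counterfactual distribution in Wasserstein distance, with a proof that treats the trend as Lipschitz. They impose no lower bound on the control density.

The quantity reported in applications, including theirs, is usually the average effect on the treated. With one outcome it can be estimated at rate $n^{-1/2}$ whatever the continuous latent distribution. One might expect the same of several outcomes, at least when the production functions are smooth.

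Existing theory does not decide this. Hütter and Rigollet (2021) obtain the $L^2$ rate $n^{-(k-1)/(2k-4+d)}$, up to logarithms, for Brenier maps with strongly convex $C^k$ potentials; see also Manole et al. (2024). That rate assumes a source density bounded above and below. Kono (2026) proves root-$n$ limit theorems for scalar transport functionals, also under regularity conditions on the distributions. Without density bounds, the basic guarantees stop at $n^{-1/4}$: see Deb, Ghosal and Sen (2021) for Lipschitz maps and Divol, Niles-Weed and Pooladian (2025) for general classes of potentials. Balakrishnan (2026) derives lower bounds from the instability of Brenier maps. We know of no previous lower bound showing that $n^{-1/4}$ is the true rate for an average of a smooth map.

**Our contribution.** For bounded outcomes, a bounded likelihood ratio and convex potentials in a $C^k$ ball, we find the minimax exponent for every $d\ge2$ and $k\ge2$ (Theorem 1). The lower bounds use only models satisfying the assumptions of TGR, and they hold even if both pre-intervention distributions are known. For $k\le d$ they show that the standard semi-dual estimator has the optimal exponent. For $k>d$ we construct an estimator that beats $n^{-1/4}$ and prove its exponent optimal. The rate $n^{-1/4}$ for $d/2<k<d$, and the failure of root-$n$ estimation for every $k$, persist for trends arbitrarily close to the identity (Proposition 3).

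## 2 The Causal Model and the Estimation Problem

### 2.1 The multivariate changes-in-changes model

Untreated outcomes in period $t\in\{0,1\}$ are $h_t(U)$, where the law of the latent vector $U$ depends on the group but not on time. If $h_0$ is invertible and $h_0,h_1$ are cyclically comonotone, then $h_1\circ h_0^{-1}=\nabla\varphi$ for a convex $\varphi$. Write $\mu_0,\mu_1$ for the control laws and $\mu_0^\star$ for the pre-intervention law of the treated. The post-intervention control law, the counterfactual law and the counterfactual mean are
$$\mu_1=(\nabla\varphi)_\#\mu_0,\qquad \mu_1^\dagger=(\nabla\varphi)_\#\mu_0^\star,\qquad \theta=\int\nabla\varphi\,d\mu_0^\star .$$
We observe independent samples of size $n$ from $\mu_0,\mu_1,\mu_0^\star$, with empirical measures $\hat\mu_0,\hat\mu_1,\hat\mu_0^\star$. The average effect on the treated is the mean treated outcome minus $\theta$. The first term is an ordinary mean, unrelated to $\theta$ in the model, so we study $\theta$.

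Let $\Omega=[-1,1]^d$. For real $k\ge2$, the $C^k$ norm bounds the derivatives of order less than $k$ and the Hölder seminorm of the highest ones, with exponent $k+1-\lceil k\rceil$. Thus $k=2$ describes Lipschitz trends. Fix $L>0$ and $M>1$.

**Assumption 1.** *The law $\mu_0$ is supported in $\Omega$, and $\mu_0^\star\le M\mu_0$. The potential $\varphi$ belongs to the class $\mathcal F$ of convex functions on $2\Omega$ with $C^k$ norm at most $L$.*

Call such a model *regular* if $\nabla\varphi$ is a smooth diffeomorphism and each of $\mu_0,\mu_1,\mu_0^\star,\mu_1^\dagger$ has a smooth positive density on a cube. No uniform bounds are attached to these conditions. Regular models satisfy Assumptions 1 and 2 of TGR, with $h_0=\mathrm{id}$, $h_1=\nabla\varphi$ and uniformly distributed treated outcomes.

Let $\mathcal R_n=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|$, with the supremum over Assumption 1. Let $\mathcal R_n^{\rm reg}$ be the same risk over regular models.

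### 2.2 The univariate benchmark

Suppose $d=1$ and $\mu_0$ has no atoms. The CiC estimator of the trend is $\hat T=\hat F_1^{-1}\circ\hat F_0$, where $\hat F_t$ is the empirical version of the distribution function $F_t$ of $\mu_t$. The half-lines $\{\hat T\le y\}$ and $\{\varphi'\le y\}$ are nested, and their $\mu_0$-masses differ by at most $\|\hat F_0-F_0\|_\infty+\|\hat F_1-F_1\|_\infty$. Integrating over $|y|\le L$ gives $\mathbb E\|\hat T-\varphi'\|_{L^1(\mu_0)}\le Cn^{-1/2}$. Hence $\theta$ is estimable at rate $n^{-1/2}$, uniformly in $\mu_0$.

## 3 Minimax Rates in Higher Dimensions

### 3.1 The minimax exponent

Define
$$\alpha=\begin{cases}\dfrac{k}{2d},& k\le d/2,\\[2mm] \dfrac14,& d/2\le k\le d,\\[2mm] \dfrac{k(k-1)}{2k^2+(3d-4)k-d^2},& k\ge d.\end{cases}$$

**Theorem 1.** *Let $d\ge2$ and $k\ge2$. For every $\delta>0$ there are $c,C>0$ such that, for all large $n$,*
$$c\,n^{-\alpha-\delta}\le\mathcal R_n^{\rm reg}\le\mathcal R_n\le C\,n^{-\alpha},$$
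*with an extra factor $\sqrt{\log n}$ on the right if $k=d/2$. One may take $\delta=0$ if $d/2\le k<d$. The lower bound holds even if $\mu_0$ and $\mu_0^\star$ are known. The same bounds hold for estimating $\nabla\varphi$ in $L^1(\mu_0)$.*

Wasserstein distances dominate the distance between means, so the lower bound also applies to $\mu_1^\dagger$. For Lipschitz trends, $\alpha=1/\max(d,4)$. Thus the exponent of TGR cannot be improved even for the mean when $d\ge4$, and no estimator attains it uniformly when $d=2,3$. For two outcomes, as in their employment application, $\alpha=k/(2k+4)$, so $n^{-1/d}$ is out of reach for every finite $k$.

### 3.2 Estimation from observed data

Rescale the post-intervention outcomes so that $L=1$, and put $\psi^*(y)=\max_{x\in2\Omega}\{\langle x,y\rangle-\psi(x)\}$. For $k\le d$, let $\hat\varphi$ minimize the semi-dual objective $\hat\mu_0[\psi]+\hat\mu_1[\psi^*]$ over $\mathcal F$.

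For $k>d$ we use more information. If $\varphi$ is the true potential and $\chi$ a competitor, the law of $\chi-\varphi$ under $\mu_0$ stochastically dominates the law of $\varphi^*-\chi^*$ under $\mu_1$. The semi-dual objective compares only their means. Let $\mathcal G$ consist of the nondecreasing 1-Lipschitz functions on $[-2,2]$ with $G(-2)=0<G(2)$, and let $\beta=1-d/(2k)$. Define $\hat\varphi$ as a minimizer over $\mathcal F$ of
$$\mathcal C_n(\psi)=\sup_{\chi\in\mathcal F}\ \sup_{G\in\mathcal G}\ \frac{\hat\mu_1[G(\psi^*-\chi^*)]-\hat\mu_0[G(\chi-\psi)]}{G(2)^{\beta}} .$$
This is an estimator built from pairwise tests, in the tradition of Birgé (1983). Comparing two potentials through the level sets of their difference is the idea behind McCann's (1995) uniqueness proof.

**Proposition 2.** *Let $d,k\ge2$. Uniformly under Assumption 1, $\mathbb E\|\nabla\hat\varphi-\nabla\varphi\|_{L^1(\mu_0)}\le Cn^{-\alpha}$, with an extra factor $\sqrt{\log n}$ if $k=d/2$. The same bound holds for the error of $\hat\theta=\hat\mu_0^\star[\nabla\hat\varphi]$.*

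The case $k\le d$ is the standard semi-dual argument, as in Divol et al. (2025). The new case $k>d$ uses Yomdin's (1983) quantitative Sard theorem.

### 3.3 Trends close to the identity

The lower bound in Theorem 1 uses trends whose derivative is nearly singular in places. Excluding them does not restore the univariate rate.

**Proposition 3.** *Let $d,k\ge2$ and $\eta>0$. Consider the regular models with $\|\varphi-|x|^2/2\|_{C^k}\le\eta$, for $L$ large enough to include these potentials. If $k<d$, the minimax risk for $\theta$ is at least $cn^{-1/4}$. If $k\ge d$, it is at least $c_\delta\, n^{-(k-1)/(2k+2d-4)-\delta}$ for every $\delta>0$.*

All proofs are in Appendix A.

## 4 A Stylized Example

This section describes the constructions informally. Spread the controls over $J$ points spaced $\tau$ apart along a curve. Compare the trend that fixes every point with the trend that moves each point to the next. If the weights taper off towards the ends, the two cannot be distinguished once $J\gg\sqrt n$. Yet a treated group located where the curve heads in one direction has counterfactual means $\tau$ apart.

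On a line, $J\tau\lesssim1$, so $\tau\lesssim n^{-1/2}$. In higher dimensions the curve can be much longer. The difference of the two potentials rises by $\tau^2$ at each step, so the constraint becomes $J\tau^2\lesssim1$, or $\tau\lesssim n^{-1/4}$. Equality calls for a $C^k$ function that rises by a constant along a curve where its gradient almost vanishes. This is the phenomenon discovered by Whitney (1935), and Sard's theorem rules it out for $k>d$.

In the two outer regimes we close the curve into a circuit. A potential cannot increase all the way around a loop, so the mass returns through many small devices that we call pumps. Each pump has an integer state. Its effect on $\mu_1$ is affine in the state, while the circulation depends on the parity of the state. Matching the moments of even and odd states, as in Lepski, Nemirovski and Spokoiny (1999), hides the circulation.

## 5 Discussion

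With one outcome, leaving the latent distribution unrestricted costs nothing in the rate for average effects. With several outcomes it costs a power of $n$, for any finite smoothness of the trend. Uniform root-$n$ inference therefore needs further assumptions.

These are worst-case statements. The difficult distributions depend on $n$ and concentrate near long curves. We have not determined the $n^{o(1)}$ factors, an efficient algorithm for minimizing $\mathcal C_n$, or the exponent under uniform strong convexity outside $d/2\le k\le d$.

## References

- Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111.
- Athey, S. and Imbens, G. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74.
- Balakrishnan, S. (2026). The fundamental limits of valid transport map estimation. arXiv:2606.30574.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
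- Caffarelli, L. (1992). The regularity of mappings with a convex potential. *J. Amer. Math. Soc.* 5.
- Deb, N., Ghosal, P. and Sen, B. (2021). Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. *NeurIPS*.
- Divol, V., Niles-Weed, J. and Pooladian, A.-A. (2025). Optimal transport map estimation in general function spaces. *Ann. Statist.* 53.
- Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.
- Kono, H. (2026). Central limit theorems for optimal transport functionals. arXiv:2610.27857.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.
- McCann, R. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.
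- Torous, W., Gunsilius, F. and Rigollet, P. (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *J. Causal Inference* 12. arXiv:2108.05858.
- Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.

## Appendix A. Proofs of Stated Results

### A.1 Proof of Proposition 2

For $\psi\in\mathcal F$, put $u=\varphi-\psi$ and $v=\psi^*-\varphi^*$. Let $x\in\Omega$ and $y=\nabla\varphi(x)$, so that $\varphi^*(y)=\langle x,y\rangle-\varphi(x)$. Evaluate the maximum defining $\psi^*(y)$ at $x+\nabla u(x)/2\in2\Omega$. Since $\nabla\psi$ is 1-Lipschitz,
$$v(\nabla\varphi(x))\ge u(x)+\tfrac38|\nabla u(x)|^2. \tag{1}$$
The class $\mathcal F$ has sup-norm entropy at most $C\epsilon^{-d/k}$. So does the class of conjugates, because conjugation does not increase sup-norm distances. From now on $u$ and $v$ refer to $\psi=\hat\varphi$.

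**The case $k\le d$.** By (1) and the definition of $\hat\varphi$,
$$\tfrac38\mu_0[|\nabla u|^2]\le2\sup_{\psi\in\mathcal F}\big|(\hat\mu_0-\mu_0)[\psi]+(\hat\mu_1-\mu_1)[\psi^*]\big|.$$
By Dudley's entropy bound, the right side has mean $O(n^{-k/d})$, $O(n^{-1/2}\log n)$ or $O(n^{-1/2})$ according as $k<d/2$, $k=d/2$ or $k>d/2$. Cauchy–Schwarz gives the claim.

**The case $k>d$.** We have $|G(a)-G(b)|\le G(2)^\beta|a-b|^{1-\beta}$. Hence $\mathcal C_n$ is continuous on the compact set $\mathcal F$ and has a measurable minimizer. Let $Z$ be the supremum over $\psi,\chi,G$ of the absolute difference between the ratio in $\mathcal C_n$ and its population version. We claim that $\mathbb EZ\le Cn^{-1/2}$.

Let $Z_V$ be the corresponding supremum for the numerator, over $G(2)\le V$. Such a $G$ is determined to within $C\epsilon$ by the points where it reaches the multiples of $\epsilon$, rounded to an $\epsilon$-grid. Dudley's bound gives
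$$\mathbb EZ_V\le\frac C{\sqrt n}\int_0^V\Big(\epsilon^{-d/(2k)}+\sqrt{(V/\epsilon)\log(C/\epsilon)}\Big)d\epsilon\le\frac{CV^\beta}{\sqrt n}.$$
By the Efron–Stein inequality, $Z_V$ has standard deviation at most $CV/\sqrt n$. The claim follows because $Z\le2\sup_VV^{-\beta}Z_V$ and $\sum_VV^{1-\beta}<\infty$, where $V\le4$ is dyadic.

By (1), the population numerator is nonpositive at $\psi=\varphi$. Thus $\mathcal C_n(\hat\varphi)\le\mathcal C_n(\varphi)\le Z$. Taking $\chi=\varphi$ in $\mathcal C_n(\hat\varphi)$ and using (1) again,
$$\mu_0\big[G(u+\tfrac38|\nabla u|^2)-G(u)\big]\le2Z\,G(2)^\beta\qquad(G\in\mathcal G). \tag{2}$$

We use the scalar case of Yomdin's theorem. It states that if $\|u\|_{C^k(2\Omega)}\le2$ and $0<t\le2$, then $u(\{x\in\Omega:|\nabla u(x)|\le t\})$ is covered by $Ct^{-d/(k-1)}$ intervals of length $t^{k/(k-1)}$.

Lengthen each interval to the right by $t^2\le Ct^{k/(k-1)}$, and let $G'$ be the indicator of their union. Then $G(2)\le Ct^{(k-d)/(k-1)}$. The integrand in (2) is nonnegative everywhere and equals $\frac38|\nabla u|^2$ where $|\nabla u|\le t$. Therefore
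$$\int_{|\nabla u|\le t}|\nabla u|^2d\mu_0\le CZt^q,\qquad q=\beta\,\frac{k-d}{k-1}<1.$$
Summing over dyadic ranges of $|\nabla u|$ above $t_0$ gives $\mu_0[|\nabla u|]\le t_0+CZt_0^{q-1}$. Take $t_0=n^{-1/(4-2q)}=n^{-\alpha}$.

In both cases, $\mathbb E|\hat\theta-\theta|\le M\,\mathbb E\mu_0[|\nabla u|]+n^{-1/2}$. ∎

### A.2 Circuits

A *circuit* consists of the following data. Its nodes and wires lie in a fixed bounded set.

* A smooth convex *background* $\Phi$ on $\mathbb R^d$, whose gradient is a positive multiple of the identity map outside a fixed ball.
* Finitely many disjoint *nodes* $B(z,5\rho_z)$, on which $\nabla^2\Phi=\lambda_zI$. A node is either a *junction*, with one *terminal* $z$, or a *pump*, with terminals $z-\rho_ze_1$ (inlet) and $z+\rho_ze_1$ (outlet).
* Finitely many disjoint smooth arcs $\gamma$, called *wires*, parametrized by arclength. Each runs from one sphere $\partial B(z,\rho_z)$ to another and meets the nodes only in an initial and a final radial segment. We extend it linearly past its ends. At a pump, one wire arrives at the inlet and one leaves the outlet.
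* For each wire, a *step* $\tau_\gamma>0$ and a *flux* $F_\gamma>0$. At every node, incoming and outgoing fluxes are equal and positive. Every pump carries the same flux $f$.

Put
$$W_\gamma(t)=\nabla\Phi(\gamma(t+\tau_\gamma))-\nabla\Phi(\gamma(t)).$$
A *voltage* is a function $U$ on the wires together with a number $c_v$ for each terminal $v$, subject to two rules. First, $\frac{d}{dt}U(\gamma(t))=\langle W_\gamma,\gamma'\rangle$. Second, on a wire attached to the terminal $v$ of the node $z$,
$$U(x)=c_v+\lambda_z\big(\tau_\gamma\langle\gamma',x-v\rangle+\tau_\gamma^2/2\big)\qquad\text{for }|x-z|\le4\rho_z. \tag{3}$$
Steps will be small compared with the radii. Each wire then prescribes only the difference between the numbers $c_v$ at its two ends. This difference and $|U-c_v|$ are at most $C\int|W_\gamma|$.

Let $0<h\le r\le1$, let $E$ be a nonempty subset of the wires, and define the local scale
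$$s(x)=\min\{r,\ h+\operatorname{dist}(x,E)\}.$$
A circuit with a voltage is *$\varepsilon$-admissible* if the following hold with constants independent of $h,r,\varepsilon$.

* **(A1)** $\Phi$ has bounded $C^k$ norm on each fixed ball, and $\nabla^2\Phi\succeq s^{k-2}I/C$. On each node, $\rho_z\asymp s$ and $\lambda_z\asymp s^{k-2}$.
* **(A2)** $|\gamma^{(j)}|\le C_js^{1-j}$ for $j\ge1$. Two wire points $p,p'$ with $|p-p'|\le s(p)/C$ lie on the same wire, at arclength distance at most $C|p-p'|$.
* **(A3)** Along each wire, $\tau_\gamma\le C\varepsilon s$ and $|W_\gamma^{(j)}|\le C_j\varepsilon s^{k-1-j}$ for $j\ge0$.
* **(A4)** $|U|\le C\varepsilon r^k$ and $|U(p)-U(p')|\le C\varepsilon(s(p)+|p-p'|)^k$.

The next lemma follows Whitney's extension method.

**Lemma 4.** *Under (A2)–(A4) there is a smooth $u$, supported in a fixed ball, with $u=U$ and $\nabla u=W_\gamma$ on each wire, and*
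$$|\nabla^ju|\le C_j\varepsilon s^{k-j}\qquad(j\ge1). \tag{4}$$
*In particular, $\|u\|_{C^k}\le C\varepsilon$.*

*Proof.* Since $s$ is 1-Lipschitz, for a small constant $\kappa$ there is a partition of unity $(\chi_i)$ subordinate to balls $B_i=B(x_i,\kappa s(x_i))$ of bounded overlap, with $|\nabla^j\chi_i|\le C_js^{-j}$.

Suppose $B_i$ meets a wire at $\gamma(t_i)$. By (A2), all wire points in $B_i$ lie on one short arc along which $\langle\gamma'(t),\gamma'(t_i)\rangle\ge1/2$. The equation $\langle x-\gamma(t),\gamma'(t_i)\rangle=0$ therefore defines a smooth $t=t(x)$ on $B_i$, with $|\nabla^jt|\le C_js^{1-j}$. Set
$$u_i(x)=U(\gamma(t))+\langle W_\gamma(t),x-\gamma(t)\rangle .$$
This function has the required value and gradient on the wire, and it satisfies (4) by (A3). If $B_i$ meets no wire, let $u_i$ be the value of $U$ at a wire point nearest to $x_i$, or $0$ if that point is at distance at least $1$.

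On overlapping balls, $|u_i-u_{i'}|\le C\varepsilon s^k$. If $s(x_i)\ge r/2$, this follows from the first bound in (A4). Otherwise $\operatorname{dist}(x_i,E)\le s(x_i)$, so the wire points used are within $Cs(x_i)$ of $x_i$, and the second bound applies. Put $u=\sum\chi_iu_i$. Writing $u=u_i+\sum\chi_{i'}(u_{i'}-u_i)$ on $B_i$ gives (4) and the required values and gradients.

For the Hölder seminorm, use (4) with $j=\lceil k\rceil$ when $|x-x'|\le s(x)/2$, and with $j=\lceil k\rceil-1$ otherwise. ∎

### A.3 From circuits to lower bounds

**Lemma 5.** *Fix an integer $K\ge3$ and a sufficiently small $\varepsilon$, depending on $K$ and the constants in (A1)–(A4). Suppose an $\varepsilon$-admissible circuit with $N\ge1$ pumps satisfies*
$$\sum_\gamma\frac{F_\gamma\operatorname{length}(\gamma)}{\tau_\gamma}\le C',\qquad nf^2N^{1+2/K}\le C'. \tag{5}$$
*Suppose also that a wire $\gamma$ has a subarc outside the nodes, of length $\ell\ge2\tau_\gamma$, on which $|W_\gamma|\ge\tau_\gamma/2$. Then $\mathcal R_n^{\rm reg}\ge cF_\gamma\ell$, even if $\mu_0$ and $\mu_0^\star$ are known. Here $c>0$ depends only on the fixed constants.*

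*Proof.* A *state* is a vector $\omega\in\{0,\dots,K\}^N$, indexed by the pumps, whose entries all have the same parity $a\in\{0,1\}$.

**Step 1: the potentials.** Let $m$ be the convolution of $t_+$ with an even smooth density that is positive exactly on $(-1,1)$. The regularized maximum
$$\operatorname{smax}_b(p,q)=q+b\,m((p-q)/b)$$
is smooth, convex and nondecreasing in both arguments. It lies between $\max(p,q)$ and $\max(p,q)+b$, and equals $\max(p,q)$ when $|p-q|\ge b$.

Take $u$ from Lemma 4. By (A1) and (4), $\Phi+au$ has positive definite Hessian. Set $\varphi_\omega=\Phi+au$ outside the balls $B(z,4\rho_z)$.

At a node, use the coordinate $\xi=(x-z)/\rho_z$. Normalize functions by subtracting the tangent plane of $\Phi$ at $z$, subtracting $ac_{v_0}$ for one terminal $v_0$ of the node, and dividing by $\lambda_z\rho_z^2$. Then $\Phi+au$ becomes $Q_a=|\xi|^2/2+O(\varepsilon)$. The numbers $\tilde c_v=(c_v-c_{v_0})/(\lambda_z\rho_z^2)$ are $O(\varepsilon)$.

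At a junction, let $g=2$. At the $i$th pump, let $g=\operatorname{smax}_b(\operatorname{smax}_b(g_-,g_0),g_+)$, where $b=1/(40K)$ and
$$g_\pm=\tfrac32\pm\xi_1+a\tilde c_\pm,\qquad g_0=2+\frac{\omega_i}{4K}.$$
The signs $-$ and $+$ refer to the inlet and outlet. We call $g_-,g_0,g_+$ and the constants at junctions the *affine pieces*. Their slopes in the original coordinates do not depend on $\omega$.

On $|\xi|\le4$, let the normalized $\varphi_\omega$ be $\operatorname{smax}_{1/4}(Q_a,g)$. This equals $g$ for $|\xi|\le3/2$ and $Q_a$ for $7/2\le|\xi|\le4$. So $\varphi_\omega$ is smooth and convex. Moreover $|\nabla^j(\varphi_\omega-\Phi)|\le C_js^{k-j}$ for $j\ge1$, so its $C^k$ norm on fixed balls is bounded.

**Step 2: motion along wires.** At a pump, $g=g_\pm$ where $\pm\xi_1\ge0.9$. Hence near the wires $\varphi_\omega$ depends only on $a$. Write $T_a$ for its gradient there. We claim that
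$$T_1(\gamma(t))=T_0(\gamma(t+\tau_\gamma)). \tag{6}$$
Outside the balls $|\xi|\le3.6$, this is the definition of $W_\gamma$. Inside, let $\tau=\tau_\gamma/\rho_z$ and $e=\gamma'$, and let $y\in\{0,\pm e_1\}$ be the normalized slope of the terminal's affine piece. By (3), on the wire,
$$Q_1(\xi)=Q_0(\xi+\tau e)+\tilde c_v-\tau\langle e,y\rangle,\qquad\nabla Q_1(\xi)=\nabla Q_0(\xi+\tau e).$$
The affine piece satisfies the same two identities. The gradient of $\operatorname{smax}$ depends only on the gradients of its arguments and their difference, so (6) follows.

Along the radial segments, $Q_0-g$ increases strictly with $|\xi|$. Thus each wire has an interval $(t_-,t_+)$ on which the even potential has positive definite Hessian. Outside $[t_-,t_+]$ it is locally an affine piece. The same holds for the odd potential with the interval shifted by $-\tau_\gamma$.

Choose a progression with difference $\tau_\gamma$ such that
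$$t_0<t_-<t_1<\dots<t_J<t_+<t_{J+1},$$
and put mass $F_\gamma$ at each $x_j=\gamma(t_j)$, $0\le j\le J$. By (6), changing $a$ from $0$ to $1$ has just one effect on the image of these atoms. It moves mass $F_\gamma$ from the slope of the initial terminal to the slope of the final one. At junctions these changes cancel.

**Step 3: the pumps.** Let $\kappa=1-1/M$. At each pump, put mass $\kappa/(6N)$ at each of $\xi=-e_1,0,e_1$. In every state these points are sent to the slopes $y_i^-,y_i^0,y_i^+$ of the three pieces. Also put atoms at
$$\xi=\pm\Big(\frac12+\frac{2l-1}{8K}\Big)e_1,\qquad l=1,\dots,K.$$
At such a point $g_0-g_\pm=(2\omega_i-2l+1)/(8K)+O(\varepsilon)$. A neighborhood of it is therefore sent to $y_i^0$ if $l\le\omega_i$, and to $y_i^\pm$ otherwise.

Give these atoms masses $3f,f,3f,\dots$ on the inlet side and $f,3f,f,\dots$ on the outlet side. The first $\omega_i$ masses sum to $2f\omega_i+fa$ and $2f\omega_i-fa$ respectively. By Step 2, the wires add $fa$ at the inlet and remove $fa$ at the outlet, so the parity terms cancel.

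Multiply all fluxes by a small constant. By (5), the total mass placed so far is then at most $\kappa$, and $Nf$ and $nf^2N^{1+2/K}$ are as small as we wish. Put the remaining mass at a point $x_*$ away from the nodes and the support of $u$. This defines a probability measure $\mu_0$, independent of $\omega$, with
$$(\nabla\varphi_\omega)_\#\mu_0=(\nabla\varphi_{\mathbf 0})_\#\mu_0+2f\sum_i\omega_i\big(2\delta_{y_i^0}-\delta_{y_i^-}-\delta_{y_i^+}\big). \tag{7}$$

**Step 4: parity cannot be detected.** Under the prior $\pi_a$, let the $\omega_i$ be independent $\mathrm{Binomial}(K,1/2)$ variables conditioned to have parity $a$. Their moments of order $j<K$ do not depend on $a$, since $\sum_l(-1)^l\binom Kl l^j=0$.

Reveal which pump, if any, each post-intervention observation belongs to. By (7), the law of this information and of the observations outside the pumps does not depend on $\omega$. Pump $i$ receives a binomial number $n_i$ of observations, with mean at most $Cn/N$. Each has law $(1+\omega_i\zeta_i)p_i$ on three points, where $p_i[\zeta_i]=0$ and $|\zeta_i|\le CNf$.

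Expand the product density of these $n_i$ observations. The products of $\zeta_i$ over distinct subsets of observations are orthogonal under $p_i^{\otimes n_i}$. So the two mixture densities have squared $L^2$ distance at most
$$\sum_{j\ge K}\binom{n_i}j(CKNf)^{2j}.$$
Since $\mathbb E\binom{n_i}j\le(Cn/N)^j$, its mean is at most $C_K(nNf^2)^K$. The pumps are conditionally independent. Hence the total variation distance between the two mixtures is at most $C_KN(nNf^2)^{K/2}\le1/4$.

**Step 5: parity changes $\theta$.** The given subarc contains at least $\ell/(2\tau_\gamma)$ atoms, and $T_1-T_0=W_\gamma$ at each. For some signed coordinate direction, a fraction at least $1/(2d)$ of them have component at least $\tau_\gamma/(2\sqrt d)$. Let $\mu_0^\star$ be $\mu_0$ conditioned on these atoms and $x_*$. Then $\mu_0^\star\le M\mu_0$. The value of $\theta$ depends only on $a$, and the two values are at least $cF_\gamma\ell$ apart.

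**Step 6: making the models regular.** Here $n$ is fixed and there are finitely many states. Replace every atom by a smooth density with very small support. Along a wire, choose the density at $x_0$ freely, and obtain the density at $x_j$ by pushing the one at $x_{j-1}$ through the local diffeomorphism $T_0^{-1}\circ T_1$. Equation (7) remains exact.

It remains to spread out the atoms in the images. For each state and affine piece, let $\nu$ be the normalized part of $\mu_0$ sent to that piece's slope. Mix $\nu$ with weight $\eta$ of the uniform law on its node. Let $\psi$ be the Brenier potential from this mixture to the uniform law on the unit ball. Both densities are smooth and bounded above and below on balls. By Caffarelli (1992) and Schauder theory, $\psi$ is therefore smooth with positive definite Hessian in the open node.

In the original coordinates, add $\eta'\psi$ to the affine piece in Step 1. For small $\eta'$, the image of $\nu$ is within $\eta$ in total variation of the uniform law on the ball of radius $\eta'$ around the slope. That law does not depend on the state. As $\eta'\to0$, the potentials converge smoothly, and the images of the other densities converge in total variation because the limiting maps are local diffeomorphisms there. Up to arbitrarily small error, the new sample is thus a state-independent randomization of the old one. The new potentials have positive definite Hessians everywhere.

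Take a fixed centered cube so large that every $\nabla\varphi_\omega$ is a dilation near and beyond its boundary. Mix weight $\eta$ of its uniform law into both $\mu_0$ and $\mu_0^\star$. All four laws now have smooth positive densities on cubes. Rescale the two periods by fixed constants to satisfy Assumption 1.

For small supports and small $\eta,\eta'$, the two mixtures are within $1/2$ in total variation, and the values of $\theta$ under the two priors remain $cF_\gamma\ell$ apart. Le Cam's testing bound completes the proof. ∎

### A.4 A long wire

**Lemma 6.** *Let $1<D<d$. For small $h$ with $1/h\in\mathbb N$, there is a smooth arc from $0$ to $e_2$, in a fixed bounded set, with the following properties.*

1. *In $\{x_1\le3d\}$ it consists of two segments parallel to $e_1$, lying in $\{x_1\ge0\}$.*
2. *Its length is of order $h^{1-D}$, and $|\gamma^{(j)}|\le C_jh^{1-j}$ for $j\ge1$.*
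3. *Points at distance $t$ have arclength distance at most $C\max\{t,\ h(t/h)^D\}$.*

*Proof.* Assouad (1983) proved that for $1<D<d$ there is a curve $\Gamma:[0,1]\to\mathbb R^d$ with $|\Gamma(t)-\Gamma(t')|\asymp|t-t'|^{1/D}$. Place it in $\{x_1>3d+1,\ 1/3<x_2<2/3\}$, with $x_2$ nonconstant.

Let $\Lambda$ be the set of points of $h\mathbb Z^d$ whose closed centered cubes of side $h$ meet $\Gamma$. Two points of $\Lambda$ at distance $t$ correspond to parameters at most $Ct^D$ apart. The subarc between these parameters meets at most $C(t/h)^D$ cubes, so the points are joined in $\Lambda$ by that many nearest-neighbor steps. Conversely, each step changes the parameter by at most $Ch^D$.

Take a shortest path in $\Lambda$ from a point with minimal $x_2$ to a point with maximal $x_2$. It has $\asymp h^{-D}$ steps. Its subpaths are also shortest, which gives property 3.

Prolong the ends parallel to $e_2$ to the planes $x_2=0$ and $x_2=1$. Within these planes continue to $0$ and $e_2$, changing one coordinate at a time and $x_1$ last. Property 3 persists. Indeed, each prolongation is a monotone lattice path, the two are a fixed distance apart, and a point of a prolongation at distance $t$ from the middle part is within arclength $Ct$ of the end where they join. Finally, round the corners at scale $h/4$ with a fixed smooth template. ∎

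### A.5 Proof of Theorem 1

Proposition 2 gives the upper bounds. When $\mu_0^\star$ is known, an estimator of $\nabla\varphi$ yields an estimator of $\theta$ whose error is at most $M$ times its $L^1(\mu_0)$ error. So it suffices to prove the lower bounds for $\theta$, which we do with two circuits.

**The case $k\ge d/2$: pumps in parallel.** Fix $1<D<d$ with $D\le k$. Choose $r\asymp h^{1-D/k}$ with $1/r\in3\mathbb N$, and let
$$\Phi(x)=r^{k-2}|x|^2/2+m(|x|^2/2-3d).$$
Place nodes with $\rho_z=r/20$ at the points $z$ of $r\mathbb Z^d\cap([-1,0]\times[0,1]^{d-1})$. On them $\nabla^2\Phi=r^{k-2}I$. Reading $z_1/r$ modulo $3$, divide the nodes into three sets:

* the pumps, with $0<z_2<1$ and $z_1/r\equiv1$;
* the set $A$, with $z_2=0$, or with $z_2<1$ and $z_1/r\equiv2$;
* the set $B$, with $z_2=1$, or with $z_2>0$ and $z_1/r\equiv0$.

There are $N\asymp r^{-d}$ pumps. The sets $A\ni0$ and $B\ni e_2$ are connected lattice graphs of diameter at most $C/r$. Choose shortest-path trees in them, rooted at $0$ and $e_2$.

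Send flux $f$ from each pump to its right neighbor, through $A$ to $0$, along the arc of Lemma 6 to $e_2$, and through $B$ back to the pump via its left neighbor. Discard unused edges and nodes, and trim the wires at the spheres $\partial B(z,\rho_z)$. The long wire has flux $F=Nf$. Give it step $\varepsilon h^{k-1}$, and give the other wires step $\varepsilon r^2$. Let $E$ be the part of the long wire in $\{x_1\ge1\}$.

We check admissibility. We have $s=r$ on the nodes and short wires, and $s=h$ wherever the long wire bends. This gives (A1) and (A2). Since $W_\gamma(t)=\int_t^{t+\tau_\gamma}\nabla^2\Phi(\gamma)\gamma'$, the long wire has $|W_\gamma^{(j)}|\le C_j\varepsilon h^{k-1}s^{-j}$. On a short wire, $W_\gamma$ is constant with norm $\varepsilon r^k$. This gives (A3).

The wires form a tree on the terminals, so a voltage exists with $c_0=0$. The long wire changes it by at most $C\varepsilon h^{k-D}\asymp\varepsilon r^k$. A path through $A$ or $B$ changes it by at most $(C/r)\varepsilon r^{k+1}$. Hence $|U|\le C\varepsilon r^k$. This also gives the second bound in (A4) unless $s(p)+|p-p'|<r/20$. In that case both points lie on the long wire, and Lemma 6 and $D\le k$ give
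$$|U(p)-U(p')|\le C\varepsilon h^k(1+|p-p'|/h)^D\le C\varepsilon(h+|p-p'|)^k. \tag{8}$$

Now fix $K$ and $\varepsilon$ as in Lemma 5. The first sum in (5) is at most $CF(h^{2-k-D}+r^{-2})$. The first term dominates, because
$$(k+D-2)-(2-2D/k)\ge(k-1)(k-2)/k\ge0 .$$
Take $F=h^{k+D-2}$. The second condition in (5) then holds if
$$h^{\,2(k+D-2)+d(1-D/k)(1-2/K)}\asymp1/n .$$
On the part of the long wire in $\{x_1\ge3d\}$ we have $\nabla^2\Phi=(1+r^{k-2})I$. Lemma 5 applies with $\ell\asymp h^{1-D}$ and gives
$$\mathcal R_n^{\rm reg}\ge ch^{k-1}\asymp n^{-\frac{k-1}{2(k+D-2)+d(1-D/k)(1-2/K)}} .$$
If $k<d$, take $D=k$ to obtain $cn^{-1/4}$. If $k\ge d$, the exponent tends to $\alpha$ as $D\uparrow d$ and $K\to\infty$.

**The case $k<d/2$: nested series and parallel connections.** Here $d\ge5$. Fix a small $\sigma$ and let $S=\lceil2\sigma^{-k/2}\rceil$. Choose an integer $P$ and $PS$ disjoint closed balls $\bar B(x_i,2\sigma)\subset B(0,1/2)$, with $PS\asymp\sigma^{-d}$ up to constants depending only on $d$. Other constants below may depend on $\sigma$.

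The unit ball is the *cell* of generation $0$, and the balls $B(x_i,\sigma)$ are its children. Repeating this pattern defines cells of radius $\sigma^j$ for $j\le J$. In coordinates that make a cell the unit ball, give it junctions at $\pm\frac34e_1$ with $\rho_z=1/50$. Wire the cells as follows.

* A cell of generation $J$ has a pump of the same size at its center. Straight wires run from the left junction through the pump to the right junction.
* In an earlier cell, divide the children into $P$ chains of length $S$. Each chain runs from the cell's left junction to its right junction, entering each child at its left junction and leaving at its right junction.
* One closing wire runs from the right junction of the unit ball to the left one, around the outside.

A wire enters or leaves a cell only along the axis segments $\{te_1:|t|\ge0.77\}$. The cell's own wires stay in $B(0,0.9)$ and avoid these segments. Since $d\ge3$, the arcs can be chosen disjoint and clear of the other nodes and children. We use one fixed pattern in all generations $j<J$.

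For the background, choose a smooth $\vartheta$ on $[0,\infty)$ with $\vartheta''>0$, $\vartheta'(t)=\sigma^{k-2}t$ for $t\le\sigma$, and $\vartheta(t)=t^2/2$ for $t\ge2\sigma$. Put
$$\Theta(x)=\sum_i\big[\vartheta(|x-x_i|)-|x-x_i|^2/2\big],\qquad \Phi(x)=\frac{|x|^2}2+\sum_{j<J}\sum_{z}\sigma^{jk}\,\Theta\Big(\frac{x-z}{\sigma^j}\Big),$$
where $z$ runs over the centers of generation $j$. On a cell of generation $j$ minus its children, $\nabla^2\Phi\asymp\sigma^{j(k-2)}I$ and $|\nabla^l\Phi|\le C_l\sigma^{j(k-l)}$ for $l\ge2$. The Hessian is exactly $\sigma^{j(k-2)}I$ on that cell's nodes.

Let $r=1$ and $h=\sigma^J$, and let $E$ consist of the wire endpoints at the pumps. Then $s\asymp\sigma^j$ on a cell of generation $j$ minus its children, and on that cell's wires. So (A1) holds, and (A2) holds by self-similarity.

Give the wires of generation $j$ the step $\varepsilon\sigma^{j+(J-j)k/2}$, counting the closing wire in generation $0$. This gives (A3). It also shows that each such wire changes the voltage by at most $C_0\varepsilon v_j$, where $v_j=\sigma^{(J+j)k/2}$.

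We define the voltage from the top down. The closing wire fixes a difference of at most $C_0\varepsilon v_0$ between the two top junctions. Suppose the difference across a cell of generation $j$ is at most $(S+1)C_0\varepsilon v_j$. In each chain, subtract the changes along its $S+1$ wires and share the remainder equally among its $S$ children. The difference across a child is then at most
$$2(S+1)C_0\varepsilon v_j/S\le(S+1)C_0\varepsilon v_{j+1}.$$
In generation $J$, the two wires determine the values at the pump's terminals.

Consequently $U$ oscillates by at most $C\varepsilon v_j\le C\varepsilon\sigma^{jk}$ over the wires of a cell of generation $j$ and its descendants. If that cell is the smallest one accounting in this way for two wire points $p,p'$, then $s(p)+|p-p'|\ge c\sigma^j$. After setting one top value to zero, this proves (A4).

Send flux $F=S^{-J}$ through the closing wire, and split it equally among the chains at each generation. Then $N=(PS)^J$ and $f=1/N$. With $K$ and $\varepsilon$ fixed, generation $j$ contributes at most
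$$CFS^j\sigma^{-(J-j)k/2}\le C2^{j-J}$$
to the first sum in (5). The second condition holds if we choose $J$ with $N\asymp n^{K/(K-2)}$. Apply Lemma 5 to the part of the closing wire outside the unit ball, where $\nabla^2\Phi=I$. It gives
$$\mathcal R_n^{\rm reg}\ge cS^{-J}\asymp n^{-\frac K{K-2}\cdot\frac{\log S}{\log(PS)}} .$$
The exponent tends to $k/(2d)$ as $\sigma\to0$ and $K\to\infty$. ∎

### A.6 Proof of Proposition 3

Fix $1<D<d$ with $D\le k$. Use the arc of Lemma 6 as the only wire, with $\Phi=|x|^2/2$, $r=1$, step $\tau=\varepsilon h^{k-1}$, and $E$ the whole arc. Conditions (A2)–(A4) hold as in (8), and the proof of Lemma 4 does not use the nodes. We obtain $u$ with $\|u\|_{C^k}\le C\varepsilon$ such that $T=\mathrm{id}+\nabla u$ maps $\gamma(j\tau)$ to $\gamma((j+1)\tau)$ for $0\le j<J$, where $J\asymp h^{2-k-D}$.

Let $\nu$ be a smooth law concentrated very near $\gamma(0)$, and let
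$$\mu_0=\sum_{j=0}^Jw_j^2\,(T^j)_\#\nu,\qquad w_j\propto\min(j,J-j),\qquad\sum_jw_j^2=1 .$$
By data processing, the squared Hellinger distance between $\mu_0$ and $T_\#\mu_0$ is at most $\sum_j(w_j-w_{j-1})^2\le CJ^{-2}$. Choose $h$ so that $J$ is about a large multiple of $\sqrt n$. The samples under the trends $\mathrm{id}$ and $T$ are then within $1/4$ in total variation.

Each component of $\mu_0$ is displaced by at least $\tau/4$, in a nearly constant direction. As in Steps 5 and 6 of Lemma 5, mix in weight $1/M$ of a smooth law outside the support of $u$. Let $\mu_0^\star$ retain this law and the components moving in the best signed coordinate direction. Add a negligible uniform part to both laws, and rescale both periods by the same fixed factor.

For small $\varepsilon$ the two models are regular and belong to the stated class. Their values of $\theta$ differ by at least
$$c\tau\asymp n^{-(k-1)/(2k+2D-4)}.$$
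Apply Le Cam's two-point bound, with $D=k$ if $k<d$ and $D\uparrow d$ otherwise. ∎
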